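# Integrality and hardness for a drayage problem with two-container trucks

Claude

*Autonomous unpublished manuscript*

## Abstract

The LP relaxation of stay-with drayage is known to be integral when trucks carry one container and have equal costs. This paper studies trucks that carry two containers. We assume that arc costs satisfy the triangle inequality, that trucks of the same capacity have equal costs, that a two-container truck costs at most twice as much as a one-container truck on the same route, and that only the total number of trucks is bounded. We strengthen a compact formulation by parity inequalities. Let the $n$ demands and the fleet size of an arbitrary instance receive independent uniform increments from $\{1,\dots,D\}$. With probability at least $1-120(n+1)^3/D$, either the instance is infeasible or the relaxation has an integer optimal solution, which is found in polynomial time. For polynomially bounded integer costs and $D$ above a fixed polynomial in $n$, a Monte Carlo algorithm finds an optimum in expected polynomial time. Without the perturbation, the problem is strongly NP-hard even if only two demands are odd. Finally, if the number of two-container trucks is bounded separately, the problem is W[1]-hard with respect to this number.

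**Keywords:** Drayage, Vehicle Routing Problem, T-joins, Smoothed Analysis, Parameterized Complexity

## 1. Introduction

An integer program is easy to solve when one knows a tractable linear relaxation with integer optimal solutions. Total unimodularity provides such a relaxation for all right-hand sides. When it fails, there may still be a relaxation that is exact for almost all of them, even if the problem is NP-hard.

This paper shows that this happens in *drayage*, the road transport of containers between a port and its customers. Under the *stay-with* policy, a truck keeps its containers for the whole route. It delivers loads to importers, refills the containers at exporters, and returns to the port. Trucks carry one or two containers, and a demand can be split among several trucks.

Lai et al. [1] modeled this problem and proposed a metaheuristic. Formulations based on route enumeration were studied in [2, 3]. Di Francesco et al. [4] proved that one-container trucks with equal costs lead to a totally unimodular model. They suggested using it in a Benders decomposition of the general problem, because two-container trucks are a small part of real fleets. Without exporters, the problem is a split delivery problem. Archetti et al. [5] showed that, for metric costs, the latter is polynomial for capacity two and NP-hard for larger capacities. We are not aware of a result that settles the complexity for capacity two with both importers and exporters.

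Our positive results build on Gomory's observation [6] that the sign constraints on basic variables can be dropped when these variables are large. Densities of the right-hand sides for which such arguments apply are studied in [7]. The resulting group problem is NP-hard in general, and here its group has order $2^n$, where $n$ is the number of customers. Our main structural observation is that in drayage it reduces to a minimum-weight $T$-join. We then use a random perturbation of the right-hand side, in the spirit of smoothed analysis [8, 9].

In Section 2 we present the formulation and its three assumptions: equal costs with the triangle inequality, economies of scale, and a single bound on the fleet. In Section 3 we add parity inequalities, and we prove that the relaxation is exact whenever the basic flows of the full-load problem are at least $2n$. In Section 4 we show that a random perturbation of polynomial size produces this situation with high probability. For polynomially bounded integer costs, we also treat the remaining cases and obtain expected polynomial time. In Section 5 we turn to the worst case. For a fleet of two-container trucks, one odd demand on each side is harmless, but two odd importer demands make the problem NP-hard. Moreover, if at most $q$ two-container trucks are available, no exact method runs in time $\phi(q)\,n^{O(1)}$ for a computable function $\phi$, unless FPT = W[1]. This applies in particular to the decomposition suggested in [4].

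## 2. A formulation for two-container trucks with equal costs

We are given a port $p$, a set $I$ of importers, a set $E$ of exporters, and a fleet size $K$. Let $n=|I|+|E|$. Customer $k\in I\cup E$ has an integer demand of $d_k$ loads, and we write $d(S)=\sum_{k\in S}d_k$.

Let $I_0=I\cup\{p_I\}$ and $E_0=E\cup\{p_E\}$, where $p_I$ and $p_E$ are copies of the port that stand for unused container slots. A pair $(i,l)\in I_0\times E_0$ is a *lane*. It represents the route $p\to i\to l\to p$. The following assumptions hold unless stated otherwise.

- **(A1)** Two-container trucks have common arc costs $c_{jk}\ge 0$, with $c_{jj}=0$, that satisfy the triangle inequality. Symmetry is not required. Their cost on a lane is $f_{il}=c_{pi}+c_{il}+c_{lp}$.
- **(A2)** One-container trucks, if they are allowed, have common lane costs $g_{il}\ge f_{il}/2$.
- **(A3)** At most $K$ trucks are used, in any mix of the allowed capacities.

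A charge per truck can be included in the arcs leaving the port. Charges per container are not modeled.

The route of a two-container truck is a tuple $(j,i,l,k)$ with $j,i\in I_0$ and $l,k\in E_0$, traversed as $p\to j\to i\to l\to k\to p$. Each entry that is a customer accounts for one load. We call $i,l$ the *inner* stops and $j,k$ the *outer* stops. An idle truck is the tuple $(p_I,p_I,p_E,p_E)$.

Every actual route is represented at its exact cost by putting the unused slots first on the import side and last on the export side. The other tuples pass through the port unnecessarily, so by (A1) they do not change the optimum.

Define the detour costs
$$
\delta_{jk}=c_{pj}+c_{jk}-c_{pk}\quad (j,k\in I_0),\qquad
\delta_{jk}=c_{kj}+c_{jp}-c_{kp}\quad (j,k\in E_0).
$$
They are nonnegative, and route $(j,i,l,k)$ costs $\delta_{ji}+f_{il}+\delta_{kl}$. We use the following variables:

- $t_{il}$: the number of two-container trucks with inner stops $i$ and $l$;
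- $y_{jk}$, for distinct $j,k$ on the same side: the number of two-container trucks with outer stop $j$ and inner stop $k$ on that side;
- $s_{il}$, for $(i,l)\ne(p_I,p_E)$: the number of one-container trucks on lane $(i,l)$, if they are allowed.

Let $t(k)$ and $s(k)$ be the sums of $t$ and $s$ over the lanes containing $k$. Let $y^-(k)=\sum_j y_{jk}$ and $y^+(k)=\sum_j y_{kj}$. The model is
$$
\begin{aligned}
\min\ & \sum f_{il}t_{il}+\sum\delta_{jk}y_{jk}+\sum g_{il}s_{il} && && (1)\\
& 2t(k)-y^-(k)+y^+(k)+s(k)=d_k && k\in I\cup E && (2)\\
& \sum t_{il}+\sum s_{il}=K && && (3)\\
& y^-(k)\le t(k) && k\in I_0\cup E_0 && (4)\\
& t,y,s\ge 0 \text{ and integer.} && && (5)
\end{aligned}
$$
Equations (2) count the loads of each customer, and equation (3) counts the trucks, including idle ones. Constraints (4) allow us to assign the $y^-(k)$ outer stops to distinct trucks with inner stop $k$. The remaining trucks with inner stop $k$ also have outer stop $k$. Hence the solutions of (2)–(5) describe exactly the feasible plans.

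Write $x=(y,s)$. Once $x$ is fixed, equations (2)–(3) are equivalent to transportation equations
$$
t(k)=\sigma_k(x),\qquad k\in I_0\cup E_0, \tag{6}
$$
where $\sigma$ is affine. At $x=0$ we have $\sigma_k=d_k/2$ for customers, $\sigma_{p_I}=K-d(I)/2$ and $\sigma_{p_E}=K-d(E)/2$. A unit of $y_{jk}$ moves $1/2$ from $\sigma_j$ to $\sigma_k$. A unit of $s_{il}$ subtracts $1/2$ at each of $i,l,p_I,p_E$, counted with multiplicity. Therefore
$$
\|\sigma(x)-\sigma(0)\|_1\le 2\|x\|_1. \tag{7}
$$

The *full-load problem* is the linear program $\min\{f\cdot t: t\ge0,\ t(k)=\sigma_k(0)\ \forall k\}$. It is the relaxation of the third model of [4] with halved demands. It is feasible if and only if $2K\ge\max\{d(I),d(E)\}$, which is also the feasibility condition of (2)–(5).

## 3. An integral relaxation for large flows

Let $H$ be the multigraph on $I\cup E\cup\{p\}$ with an edge $jk$ for each variable $y_{jk}$ and an edge $il$ for each variable $s_{il}$. Here both copies of the port are identified with $p$. The graph $H$ is connected and has $m\le(n+2)^2$ edges, which index the vector $x$.

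By (2), an integer solution has $x$-degree congruent to $d_k$ modulo 2 at each customer $k$. Summing over a set $S$ gives the valid *parity inequalities*
$$
x(\partial S)\ge 1\qquad S\subseteq I\cup E,\ d(S)\text{ odd}, \tag{8}
$$
where $\partial S$ is the set of edges with exactly one end in $S$. The *parity relaxation* is the linear program formed by (1)–(4), (8) and nonnegativity.

Let $T$ consist of the customers with odd demand, together with $p$ if their number is odd. A *$T$-join* is a set of edges whose odd-degree nodes are exactly those of $T$. The incidence vector $x$ of a $T$-join makes $\sigma(x)$ integer. We use the following result of Edmonds and Johnson [10].

**Theorem 1.** *Consider a connected multigraph with edge weights $w\ge0$ and a node set $T$ of even size. The minimum of $w\cdot x$, subject to $x\ge0$ and $x(\partial S)\ge1$ whenever $|S\cap T|$ is odd, is attained by a $T$-join that is a forest. Such a $T$-join can be found in polynomial time.*

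We break ties in the full-load problem by a fixed lexicographic perturbation of $f$. Its optimal solution $t^*$ is then unique for every feasible right-hand side. Let $B$ be an optimal basis for the perturbed costs, computed by a fixed polynomial algorithm. It is a spanning tree on $I_0\cup E_0$ with $n+1$ lanes. Its dual solution $u$ for the original costs satisfies
$$
r_{il}:=f_{il}-u_i-u_l\ge0\ \text{ on all lanes},\qquad r_{il}=0\ \text{ on } B.
$$

**Lemma 1.** *There are weights $w\ge0$ on the edges of $H$ such that, for every real solution of (2)–(3), the objective (1) equals*
$$
u\cdot\sigma(0)+r\cdot t+w\cdot x. \tag{9}
$$

*Proof.* By (6), we have $f\cdot t=r\cdot t+u\cdot\sigma(x)$. This gives (9) with
$$
w(y_{jk})=\delta_{jk}-\frac{u_j-u_k}{2},\qquad
w(s_{il})=g_{il}-\frac{u_i+u_l}{2}-\frac{u_{p_I}+u_{p_E}}{2}.
$$
Let $j,k\in I_0$, and let $l$ be a neighbor of $k$ in $B$. Then
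$$
u_j-u_k\le f_{jl}-f_{kl}=c_{pj}-c_{pk}+c_{jl}-c_{kl}\le\delta_{jk}.
$$
Let $j,k\in E_0$, and let $i$ be a neighbor of $k$ in $B$. Then
$$
u_j-u_k\le f_{ij}-f_{ik}=c_{ij}-c_{ik}+c_{jp}-c_{kp}\le\delta_{jk}.
$$
In both cases $w(y_{jk})\ge\delta_{jk}/2\ge0$. Finally, $u_i+u_l\le f_{il}\le2g_{il}$ and $u_{p_I}+u_{p_E}\le f_{p_Ip_E}=0$, so $w(s_{il})\ge0$. $\square$

**Theorem 2.** *Assume (A1)–(A3). If the instance is feasible and $t^*_e\ge2n$ for all $e\in B$, then the parity relaxation has an integer optimal solution. It is found in polynomial time by solving one transportation problem and one $T$-join problem.*

*Proof.* Let $J$ be the forest given by Theorem 1 for the weights of Lemma 1. Up to complementation, the sets in (8) are exactly those that meet $T$ in an odd number of nodes. By (9) and $r\ge0$, every solution of the parity relaxation therefore costs at least $u\cdot\sigma(0)+w(J)$.

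Let $x$ be the incidence vector of $J$, so that $\|x\|_1\le n$. Let $t$ be the unique solution of (6) supported on $B$. For $e\in B$, let $U$ be the component of $B-e$ that contains the end of $e$ in $I_0$. Then
$$
t_e=\sum_{k\in U\cap I_0}\sigma_k(x)-\sum_{k\in U\cap E_0}\sigma_k(x).
$$
In particular, $t$ is integer. The entries of $\sigma(x)-\sigma(0)$ sum to zero when those in $E_0$ are negated. Thus any partial sum of these signed entries has absolute value at most $\|\sigma(x)-\sigma(0)\|_1/2$. By (7), we obtain $t_e\ge t^*_e-n\ge n$ on $B$.

Every node lies on a lane of $B$, so $t(k)\ge n\ge y^-(k)$ and (4) holds. Hence $(t,x)$ is a feasible integer solution. Since $r\cdot t=0$, it attains the lower bound. $\square$

## 4. Exact solution for perturbed demands

Fix the costs and an arbitrary vector $b^0\in\mathbb Z_+^{n+1}$. A *$D$-perturbed instance* has right-hand side $b=(d,K)=b^0+\xi$, where $\xi$ is uniform on $\{1,\dots,D\}^{n+1}$. An unlimited fleet is covered by taking the last entry of $b^0$ large.

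For an integer $\theta\ge1$, let $\tau_\theta(b)$ be the number of lanes $e\in B$ with $t^*_e<\theta$. Put $\tau_\theta(b)=0$ if the instance is infeasible.

**Lemma 2.** *For every integer $\tau\ge1$,*
$$
\Pr[\tau_\theta(b)\ge\tau]\le\left(\frac{60(n+1)^2\theta}{D}\right)^{\tau}.
$$

*Proof.* We may assume $D\ge2(n+1)^2$, since otherwise the bound exceeds 1. Let $h=\lfloor D/(2n+2)\rfloor$, so that $h\ge D/(4n+4)$. Let $X$ be the set of possible vectors $b$ with $\tau_\theta(b)\ge\tau$.

For $b\in X$, select the first $\tau$ lanes of $B$ with flow below $\theta$, in a fixed order of the lanes. Given $z\in\{1,\dots,h\}^\tau$, add one truck to every lane of $B$, and add $z_j$ further trucks to the $j$-th selected lane. Let $b'$ be the right-hand side served by the new flow.

The basis $B$ remains primal and dual feasible. So the new flow is the unique optimum for $b'$, and its support is exactly $B$. Consequently, the pair $(b,z)$ is determined by $b'$, the selected lanes, and their original flows. These flows are multiples of $1/2$ in $[0,\theta)$. Each $b'$ thus arises from at most $(2\theta(n+1))^\tau$ pairs.

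Each entry of $b'-b$ is an integer between $0$ and $S=2(n+1+\tau h)$. Hence the number of possible vectors $b'$ is at most
$$
(D+S)^{n+1}\le D^{n+1}\exp\big((n+1)S/D\big)\le D^{n+1}\exp(1+\tau).
$$
It follows that $|X|\,h^\tau\le D^{n+1}\exp(2\tau)\,(2\theta(n+1))^\tau$. The claim follows from $8\exp(2)<60$. $\square$

Taking $\theta=2n$ and $\tau=1$, Theorem 2 gives the following result.

**Theorem 3.** *Assume (A1)–(A3). With probability at least $1-120(n+1)^3/D$, a $D$-perturbed instance is infeasible or has a parity relaxation with an integer optimal solution, which the algorithm of Theorem 2 finds.*

We next treat the instances in which some basic flows are small. We need the following known result on exact matchings [11, 12].

**Theorem 4.** *Given a graph with integer edge weights of absolute value at most $W$ and an integer $z$, a randomized algorithm finds a perfect matching of weight exactly $z$ with probability at least $1/2$, if one exists. Its running time is polynomial in $W$ and in the size of the graph.*

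**Theorem 5.** *Assume (A1)–(A3), and let the costs $c,g$ be integers bounded by $C$. Let $\theta=2(n+2)^2$ and $\tau=\tau_\theta(b)$. There is a randomized algorithm that solves every instance with probability at least $1-2^{-n}$, in time $(n+2)^{O(\tau)}$ times a polynomial in $C$ and the input length. There is an absolute constant $a$ such that, on $D$-perturbed instances with $D\ge(n+2)^a$, its expected time is polynomial in $C$ and the input length.*

*Proof.* Infeasibility is detected directly, so assume the instance is feasible.

*Step 1: some optimum has binary $x$.* We use the usual exchange of split loads [13]. Choose an optimum that minimizes $\|x\|_1$. If $y_{jk}\ge2$, take two trucks that visit both $j$ and $k$. Give one of them both slots at $j$ and the other both slots at $k$. If $s_{il}\ge2$, replace two of these trucks by one two-container truck and one idle truck. By (A1) and (A2), neither change increases the cost, and both decrease $\|x\|_1$. Thus $x$ is binary, and it is the incidence vector of a $T$-join.

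*Step 2: signatures.* Let $F=\{e\in B:t^*_e\ge\theta\}$. This forest has $\tau+1$ components on $I_0\cup E_0$. The *balance* of a component $U$ is
$$
\beta_U(x)=\sum_{k\in U\cap I_0}\sigma_k(x)-\sum_{k\in U\cap E_0}\sigma_k(x).
$$
The *signature* of a $T$-join $x$ consists of:

- the weight $w\cdot x$;
- the differences $\beta_U(x)-\beta_U(0)$ for all components $U$;
- the values $y^-(k)$ at the isolated nodes of $F$.

We claim that the signature determines whether $x$ extends to a solution of (2)–(5), and also the minimum cost of an extension.

Let $P(x)$ be the problem of minimizing $r\cdot t$ subject to (6), with $t_e\ge0$ required only for $e\notin F$. Flows outside $F$ can be completed on $F$ if and only if they match the balance of every component. Since $r=0$ on $F$, the feasibility and the value of $P(x)$ depend only on the balances. The value is nonnegative, and $t^*$ is optimal for $P(0)$.

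Suppose that $P(x)$ is feasible, and let $t$ be an optimal solution closest to $t^*$ in the $\ell_1$ norm. Decompose the flow $t-t^*$ into paths and cycles that agree with its signs. A cycle in this decomposition could be added to $t^*$, so its cost would be nonnegative. Subtracting it from $t$ would give a closer optimum. Hence there are no cycles.

By (7), the paths have total value at most $m$. Therefore $t_e\ge\theta-m\ge m$ on $F$. So $t$ is nonnegative, and (4) holds at every node that is not isolated in $F$. At an isolated node, both sides of (4) are determined by the signature. Since $\sigma(x)$ is integer, the transportation problem with equations (6) has an integer optimum, with the same value as $P(x)$. The claim now follows from (9).

*Step 3: finding a $T$-join with a given signature.* We use the standard reduction to perfect matching. For each edge $e=jk$ of $H$, create two adjacent nodes $(e,j)$ and $(e,k)$. For each node $k$ of $H$, join all nodes $(e,k)$ in a clique. Add one more node to this clique if $\deg_H(k)-|T\cap\{k\}|$ is odd. The sets of edges of $H$ selected by perfect matchings of this graph are exactly the $T$-joins.

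The signature is linear in $x$. We can take $u$ integer with entries $O(nC)$ in absolute value, so all coefficients are multiples of $1/2$. The first coordinate is $O(mnC)$. There are at most $2\tau+2$ other coordinates, each in $[-m,m]$. A mixed-radix encoding thus turns the signature injectively into one linear integer weight of absolute value at most $(C+1)(n+2)^{O(\tau+1)}$. Give the clique edges weight zero.

For each possible signature, run the algorithm of Theorem 4 $n$ times. For every $T$-join found, check (4) and solve the transportation problem with equations (6). Return the best feasible solution. By Steps 1 and 2, it is optimal whenever the search succeeds for the signature of an optimum. This has probability at least $1-2^{-n}$, and the running time is as stated.

*Step 4: expectation.* Let $(n+2)^{a'\tau}$ bound the factor of the running time that depends on $\tau$. By Lemma 2, its expectation is at most
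$$
\sum_{\tau\ge0}\left(\frac{120(n+2)^{a'+4}}{D}\right)^\tau,
$$
which is at most 2 when $D\ge(n+2)^{a'+9}$. $\square$

## 5. Few odd demands and few two-container trucks

We now consider instances without perturbation. The first result extends the integrality property of [4] to demands that are almost all even.

**Proposition 1.** *Assume (A1) and (A3), with two-container trucks only. If at most one importer and at most one exporter have odd demand, then the optimal value equals that of the full-load problem with the odd demands rounded up to even numbers.*

*Proof.* The rounded full-load problem has an integer optimum whenever it is feasible. Leaving out the surplus loads gives a plan for the original demands at no greater cost.

Conversely, take any plan. Form a multigraph on $I_0$ with one edge for each truck whose two import stops differ. The degree of importer $k$ has the parity of $d_k$. Orient the edges so that in-degree and out-degree differ by at most one at every node. By reversing all edges if necessary, give the larger in-degree to the importer with odd demand, if there is one.

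Let each of these trucks use both import slots at the head of its edge. Every importer then receives its rounded demand, and by (A1) the cost does not increase. The same operation on the export side gives a full-load plan. $\square$

A second odd demand on the same side makes the problem hard, however large the demands are.

**Theorem 6.** *Under (A1) and (A3), with two-container trucks only, the problem is strongly NP-hard. For every even $M\ge2$, it is NP-hard on instances with symmetric integer costs of size $O(n)$, in which two importers have demands $M+1$ and $M-1$ and all other customers have demand $M$.*

*Proof.* We reduce from the 3-colorability [14] of a graph $G$ with $h\ge1$ edges and no isolated vertices. Create *cells* $1,\dots,2h$, where cells $2j-1$ and $2j$ represent the two ends of the $j$-th edge. Let $\varphi$ be a permutation of the cells with one cycle for each vertex of $G$, formed by the cells of that vertex.

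The importers are $a_*$, $b_*$, and $a_{z\gamma},b_{z\gamma}$ for each cell $z$ and color $\gamma\in\{1,2,3\}$. Define a layered graph $\Gamma$ on them with the following edges:

- $a_*b_{1\gamma}$ and $a_{2h,\gamma}b_*$, for all $\gamma$;
- $b_{z\gamma}a_{z\gamma}$, for all $z$ and $\gamma$;
- $a_{z\gamma}b_{z+1,\gamma'}$, for $z<2h$, except when $z$ is odd and $\gamma=\gamma'$.

This graph is connected, and the distance from $a_*$ to $b_*$ is $\ell=4h+1$. A path of this length chooses one color per cell, with different colors at the two ends of each edge of $G$.

Create an exporter $i'$ for each importer $i$. Give demand $M+1$ to $a_*$, demand $M-1$ to $b_*$, and demand $M$ to all other customers. Let $K=M|I|/2$, so that every truck must carry two import and two export loads.

Put $\pi_i=1$ on the $a$-nodes and $\pi_i=0$ on the $b$-nodes. For an importer $i$ and an exporter $l$, put $\rho_{il}=0$ if $l=i'$ or if $(i,l)=(b_{z\gamma},a'_{\varphi(z)\gamma})$ for some $z,\gamma$. Put $\rho_{il}=1$ otherwise. With $L=2|I|$, define symmetric costs by
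$$
c_{ji}=2\operatorname{dist}_\Gamma(j,i)\quad(j,i\in I),\qquad
c_{il}=L+\pi_i+\rho_{il}\quad(i\in I,\ l\in E),
$$
and give cost $L$ to all other pairs of distinct nodes. Costs between distinct importers form a metric and lie in $[2,L]$. All other costs lie in $[L,L+2]$. The triangle inequality follows.

Write $\pi_i=(\pi_j+\pi_i)/2-(\pi_j-\pi_i)/2$ in the cost of route $(j,i,l,k)$. The cost of a plan is then $Z_0=3LK+\frac12\sum_{i\in I}\pi_id_i$ plus the sum, over its routes, of
$$
2\operatorname{dist}_\Gamma(j,i)-\frac{\pi_j-\pi_i}{2}+\rho_{il}+c_{lk}
\ \ge\ \frac32\operatorname{dist}_\Gamma(j,i).
$$
The pairs $ji$ with $j\ne i$ form a multigraph whose odd-degree nodes are $a_*$ and $b_*$. Their distances thus sum to at least $\ell$, and the plan costs at least $Z_0+3\ell/2$. Equality holds if and only if:

- these pairs are exactly the edges of a shortest $a_*$–$b_*$ path in $\Gamma$, each with its $b$-node as inner stop;
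- every route has $l=k$ and $\rho_{il}=0$.

Suppose that equality holds. By (2), we have $t(i)=M/2+1$ at the interior $b$-nodes of the path and $t(i)=M/2-1$ at its interior $a$-nodes. At all other customers, $t(i)=M/2$.

Let $b_{z\gamma}$ be on the path. Its own exporter takes only $M/2$ trucks, so at least one of its trucks goes to $a'_{\varphi(z)\gamma}$. All trucks with inner stop $a_{\varphi(z)\gamma}$ also go there. Hence $t(a_{\varphi(z)\gamma})<M/2$, so this node is on the path. Cells $z$ and $\varphi(z)$ therefore have the same color, and we obtain a 3-coloring of $G$.

Conversely, a 3-coloring defines a shortest path. Set $y_{ji}=1$ for each of its edges, with $i$ the $b$-node. Start with $t_{ii'}=M/2$ for every importer. For each cell $z$, of color $\gamma$, move one truck from lane $(a_{\varphi(z)\gamma},a'_{\varphi(z)\gamma})$ to lane $(b_{z\gamma},a'_{\varphi(z)\gamma})$. Since $M\ge2$, the result satisfies (2)–(5). It also satisfies both conditions for equality. $\square$

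Finally, we replace (A3) by the requirement that at most $q$ two-container trucks are used, while one-container trucks are unlimited. One can enumerate the at most $(n+1)^{4q}$ choices of two-container routes and complete each choice with the model of [4]. The next theorem shows that the exponent must depend on $q$, unless FPT = W[1].

**Theorem 7.** *Fix a rational $\alpha\in[1,2)$. Let a one-container truck cost the length of its route in a symmetric metric, and let a two-container truck cost $\alpha$ times that length. With at most $q$ two-container trucks, the problem is NP-hard and W[1]-hard with parameter $q$, even for unit demands and integer distances of size $O(n)$.*

*Proof.* We reduce from the problem of finding a clique of size $\kappa\ge2$ in a graph $G$, which is NP-hard [14] and W[1]-hard with parameter $\kappa$ [15]. Put $q=\kappa(\kappa-1)$. We may assume that $G$ has no isolated vertices and at least $q/2$ edges. Build a graph $\Gamma$ on the customers as follows.

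- For each vertex $v$, create a path $P_v=v_1v_2\dots v_{4\deg v}$. Its odd nodes are exporters and its even nodes are importers. If $e$ is the $j$-th edge at $v$, put $i_{ve}=v_{4j-2}$ and $l_{ve}=v_{4j-1}$.
- Create a *pool* of $\kappa$ importers and $\kappa$ exporters. The importers are adjacent to the first node of every $P_v$, and the exporters to the last node of every $P_v$.
- For each ordered pair $(u,v)$ such that $e=uv$ is an edge of $G$, create a path $Q_{uv}$ whose four nodes are an importer, an exporter, an importer and an exporter, in this order. Join its first node to $i_{ue}$ and its last node to $l_{ve}$.

There are $N$ importers and $N$ exporters, for some $N\ge2q$. Call an importer–exporter edge of $\Gamma$ a *short path*. Call a path of two importers followed by two exporters a *long path*.

Both ends of the middle edge of a long path have a neighbor on their own side. The only importer–exporter edges with this property are the edges $i_{ue}l_{ue}$. So, for $e=uv$, the long paths are exactly
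$$
R_{uv}=(\text{first node of }Q_{uv},\ i_{ue},\ l_{ue},\ \text{last node of }Q_{vu}).
$$

We claim that the customers can be partitioned into $q$ long paths and $N-2q$ short paths if and only if $G$ has a clique of size $\kappa$.

Take such a partition. If it uses $R_{uv}$, the two middle nodes of $Q_{uv}$ must form a short path. The last node of $Q_{uv}$ can then be covered only by $R_{vu}$. Thus the long paths correspond in pairs to $q/2$ edges of $G$.

Replace each long path by its middle edge and discard all paths $Q_{uv}$. This gives a perfect matching of the pool and the paths $P_v$. If $v_1$ is matched to $v_2$, the matching on $P_v$ is forced to be $v_1v_2,v_3v_4,\dots$, and it contains no edge $i_{ve}l_{ve}$. Exactly $\kappa$ vertices $v$ have $v_1$ matched to the pool. They contain both ends of all $q/2=\binom{\kappa}{2}$ selected edges, so they form a clique.

Conversely, take a clique. For its vertices $v$, match the ends of $P_v$ to the pool and use the edges $v_2v_3,v_4v_5,\dots$ inside $P_v$. For the other vertices, use $v_1v_2,v_3v_4,\dots$. For each ordered pair $(u,v)$ in the clique, extend $i_{ue}l_{ue}$ to $R_{uv}$ and use the middle edge of $Q_{uv}$. Cover every other path $Q_{uv}$ by its first and last edges. This proves the claim.

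Let two customers have distance 1 if they are adjacent in $\Gamma$, and distance 2 otherwise. Put the port at distance $L=\lceil2N/(2-\alpha)\rceil$ from all customers. This is a metric. A partition as above gives a plan of cost
$$
Z=\alpha q(2L+3)+(N-2q)(2L+1)\le 2L\big(N-(2-\alpha)q\big)+3N.
$$

Now take any plan with $q_1$ one-container routes and $q_2\le q$ nonempty two-container routes. Then $q_1+2q_2\ge N$, and the cost is at least
$$
2L\big(q_1+2q_2-(2-\alpha)q_2\big).
$$
Since $0<2-\alpha\le1$ and $2L(2-\alpha)\ge4N$, this exceeds $Z$ unless $q_2=q$ and $q_1=N-2q$. In that case all trucks are full in both directions. The cost is then at most $Z$ only if consecutive customers are always adjacent in $\Gamma$. Hence a plan of cost at most $Z$ exists if and only if $G$ has a clique of size $\kappa$. $\square$

Adding isolated importer–exporter edges to $\Gamma$ does not affect the proof. So the theorem also holds when two-container trucks form at most any fixed positive fraction of the trucks needed.

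## 6. Conclusion

We studied how far the integrality of one-container drayage extends to trucks with two containers. Under (A1)–(A3), parity inequalities restore it for almost all right-hand sides in every sufficiently large box of polynomial side length. For polynomially bounded integer costs, the perturbed problem is solved in expected polynomial time by a Monte Carlo algorithm. In the worst case, two odd demands already make the problem NP-hard, and a small number of two-container trucks does not make it fixed-parameter tractable unless FPT = W[1].

The positive results have two limits. First, Theorem 3 is informative only for perturbations of order at least $n^3$, which is far above the demands of daily operations, although the parity inequalities are valid for all demands. Second, they do not cover a separate bound on the number of two-container trucks. Whether perturbed instances with such a bound can be solved in polynomial time remains open.
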